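# Half-Gradient Splitting: A Short Proof of the FoRA Stationarity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for federated averaging must control a local-trajectory residual that is both biased and correlated with the sampling noise. Existing arguments either bound this residual twice, once in each term of the smoothness inequality, or separate it into a mean and a fluctuation. We prove the main convergence theorem of FoRA, a framework for federated fine-tuning of language models, without either step. The proof attaches half of the mean gradient direction to each client's residual and applies Jensen's inequality once. The residual cross term then cancels exactly, and no auxiliary lemma is needed. Under the original assumptions, the result allows a step size three times larger, removes one error term, and lowers the heterogeneity and noise constants from 12 and 6 to 4.

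## 1 Introduction

Federated averaging trains a shared model by alternating local gradient steps with server aggregation (McMahan et al., 2017). FoRA (Anonymous, under review) uses this scheme to train a small residual network on top of a frozen language model. Its main theoretical result, Theorem 31, bounds the average squared gradient norm of a non-convex objective. The theorem covers partial participation, sample-weighted aggregation, unequal local step counts, and regularized local training. It assumes no independence among the errors that these features create.

This paper asks how little is needed to prove that theorem with its stated constants. The original proof bounds the variance of the sampled direction, merges it with the minibatch noise, and estimates the trajectory residual separately in the linear and quadratic terms. We observe that the estimate of the linear term discards a square. With a suitable grouping of the update, the same square is the only place where the residual enters the quadratic term, so a single identity handles both.

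The paper makes three contributions. First, it proves the theorem from smoothness, one application of Jensen's inequality, and one expanded square. Second, it obtains a smaller bound on a larger range of step sizes. Third, it compares the argument with the original proof and with the shortest alternative we know through the existing literature. The complete proof is in Appendix A.2.

## 2 Related Work

The theorem draws on federated optimization and on the analysis of biased stochastic gradients.

### 2.1 Federated Averaging under Heterogeneous Clients

Wang et al. (2020) show that unequal local step counts lead federated averaging to optimize a reweighted objective. Fraboni et al. (2021) study random aggregation weights, and Zhang et al. (2023) treat unequal step counts together with partial participation. Wang et al. (2026) dispense with bounded gradient dissimilarity under uniform sampling and a common step count. Rahimi & Kalogerias (2025) describe the objective induced by participation through a two-stage draw, first of a set and then of a client within it. These works use hypotheses different from those of FoRA. We keep FoRA's hypotheses, effective objective, and error definitions, and use a weighted two-stage average as notation.

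### 2.2 Stochastic Gradient Descent with Bias

Summing a one-step smoothness inequality is the standard route to stationarity (Ghadimi & Lan, 2013). Ajalloeian & Stich (2020) extend it to an oracle made of a deterministic bias and centered noise, and Demidovich et al. (2023) give more general moment conditions. Completing a square so that the linear term absorbs the quadratic term is also a known technique. It appears through the polarization identity in Ajalloeian & Stich (2020), Wang et al. (2020), and Li et al. (2021). Our proof is a variant of that technique. What it adds is the choice of square, which lets the residual stay random and uncentered while leaving enough descent to cover the random step count.

## 3 Background and Problem Setup

### 3.1 Federated Protocol

Client $i\in\{1,\dots,N\}$ has $n_i>0$ examples, a differentiable objective $F_i$, and a fixed number $H_i\ge1$ of local steps. In round $t$, a nonempty set $\mathcal S_t$ is drawn from a fixed law. Each selected client starts at $\mathbf w_i^{t,0}=\mathbf w^t$, and the updates are

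$$
\mathbf w_i^{t,k+1}=\mathbf w_i^{t,k}-\eta\nabla\widehat\Phi_{i,k}^t(\mathbf w_i^{t,k}),\qquad
\mathbf w^{t+1}=\sum_{i\in\mathcal S_t}\omega_i(\mathcal S_t)\,\mathbf w_i^{t,H_i}. \tag{1}
$$

Here $\omega_i(\mathcal S)=n_i/\sum_{j\in\mathcal S}n_j$ for $i\in\mathcal S$, and $\omega_i(\mathcal S)=0$ otherwise. The minibatch objective $\widehat\Phi_{i,k}^t=\widehat F_{i,k}^t+\lambda\widehat R_{i,k}^t$ is a task loss plus a penalty. The penalty is a squared distance from the outputs of the broadcast model, so $\nabla\widehat R_{i,k}^t(\mathbf w^t)=\mathbf 0$.

The selection law determines a weighted step count, its mean and variance, and an effective objective:

$$
\begin{gathered}
A_{\mathcal S}=\sum_i\omega_i(\mathcal S)H_i,\qquad C=\mathbb E_{\mathcal S}[A_{\mathcal S}],\qquad \nu^2=\mathbb E_{\mathcal S}[(A_{\mathcal S}-C)^2],\\
\widetilde p_i=\frac{\mathbb E_{\mathcal S}[\omega_i(\mathcal S)H_i]}{C},\qquad \widetilde F=\sum_i\widetilde p_iF_i .
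\end{gathered}\tag{2}
$$

The weights $\widetilde p_i$ sum to one. The sampling error and trajectory residual of a selected client are

$$
\boldsymbol\xi_i^t=\sum_{k=0}^{H_i-1}\big[\nabla\widehat F_{i,k}^t(\mathbf w^t)-\nabla F_i(\mathbf w^t)\big],\qquad
\mathbf r_i^t=\sum_{k=0}^{H_i-1}\big[\nabla\widehat\Phi_{i,k}^t(\mathbf w_i^{t,k})-\nabla\widehat\Phi_{i,k}^t(\mathbf w^t)\big]. \tag{3}
$$

### 3.2 Problem Formulation

Let $L$ be the smoothness constant of $\widetilde F$, let $\Delta=\widetilde F(\mathbf w^0)-\inf\widetilde F$, and let $H_{\max}=\max_iH_i$. The constants $\zeta^2$, $V$, and $\mathcal B^2$ bound heterogeneity, sampling noise, and the residual, as specified in Appendix A.1. Theorem 31 of FoRA states that, for $0<\eta\le C/[6L(C^2+4\nu^2)]$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\widetilde F(\mathbf w^t)\|^2\le
\frac{2\Delta}{\eta CT}+\Big(\frac2{C^2}+\frac{3L\eta}{C}\Big)\mathcal B^2+12L\eta H_{\max}\zeta^2+\frac{6L\eta}{C}V. \tag{4}
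$$

Our task is to prove Eq. 4 without adding a hypothesis or enlarging a constant.

## 4 Design of the Proof

Write $\mathbf g=\nabla\widetilde F(\mathbf w^t)$. In expectation and per unit step size, a round supplies first-order descent $C\|\mathbf g\|^2$. Eq. 4 requires us to keep half of it. We spend one quarter on the residual and one quarter on the remaining gradient step, whose length is random.

The residual is handled by the identity

$$
\frac1{4C}\|C\mathbf g+2\mathbf r\|^2-\langle\mathbf g,\mathbf r\rangle=\frac C4\|\mathbf g\|^2+\frac1C\|\mathbf r\|^2. \tag{5}
$$

Dropping the square on the left gives the Young inequality used in Eq. 158 of FoRA. We keep the square and arrange for the quadratic term of the smoothness inequality to produce it. For this purpose, we write

$$
A_{\mathcal S}\,\mathbf g+\mathbf r=\big(\tfrac C2\mathbf g+\mathbf r\big)+\big(A_{\mathcal S}-\tfrac C2\big)\mathbf g .
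$$

The first piece gives the square in Eq. 5. The second has mean square $\tfrac14(C^2+4\nu^2)\|\mathbf g\|^2$, which determines the step-size condition.

## 5 Theoretical Analysis

We state the guarantee here. Appendix A contains the formal assumptions and the proof.

**Federated protocol guarantee.** Under the hypotheses of Eq. 4, every step size $0<\eta\le C/[2L(C^2+4\nu^2)]$ gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\widetilde F(\mathbf w^t)\|^2\le
\frac{2\Delta}{\eta CT}+\frac{2\mathcal B^2}{C^2}+4L\eta H_{\max}\zeta^2+\frac{4L\eta}{C}V. \tag{6}
$$

**Remark.** Eq. 6 implies Eq. 4 term by term. FoRA obtains its minibatch guarantees, Corollary 36 and Remark 37, by checking the hypotheses of Theorem 31, so they inherit the improvement.

## 6 Evaluation

We assess simplicity by the estimates that each argument needs once cited lemmas are written out.

### 6.1 Comparison with Existing Arguments

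The original is the only proof of Eq. 4 that we know in the literature. For a stronger baseline, Appendix B derives Eq. 4 from the descent lemma of Ajalloeian & Stich (2020), with the benefit of our client-wise use of Jensen's inequality.

Table 1: Steps beyond smoothness, moments of the step count, substitution of the hypotheses, and telescoping.

| Argument | Jensen, Cauchy–Schwarz, or Young estimates | Vector bias–variance decompositions | Completed squares |
|---|---|---|---|
| FoRA (Eqs. 146, 147, 155, 156, 158, 159) | 6 | 0 | 0 |
| Reduction to biased SGD (Appendix B) | 2 | 2 | 1 |
| This paper | 1 | 0 | 1 |

The reduction needs a counterpart of each step in our proof. It must also center the residual, separate the mean of the update from its variance, and restate the variance bound in terms of the biased gradient. On the original step-size range, its constants are at least as good as those of Eq. 6. Our gain over it is therefore the shorter argument.

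### 6.2 Ablation of the Split

Attaching none of $C\mathbf g$ to the residual leaves the cross term $\langle\mathbf g,\mathbf r\rangle$ in place. Young's inequality is then needed and the residual is charged twice, which explains the extra $\mathcal B^2$ term in Eq. 4.

Attaching all of $C\mathbf g$ gives the usual polarization identity. The same calculation then retains only $(C/2-2L\eta\nu^2)\|\mathbf g\|^2$ of descent, and it misses the leading constant of Eq. 4 whenever $\nu>0$. Attaching half avoids both losses.

## 7 Conclusion

Grouping each client's residual with half of the mean gradient direction reduces the FoRA stationarity theorem to one convexity estimate and one identity. The argument allows arbitrary dependence among the errors within a round and yields a stronger bound under the same assumptions.

## References

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

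Anonymous. FoRA: Forward-only residual adaptation for federated fine-tuning of large language models. Manuscript under double-blind review.

Yury Demidovich, Grigory Malinovsky, Igor Sokolov, and Peter Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

Yann Fraboni, Richard Vidal, Laetitia Kameni, and Marco Lorenzi. A general theory for client sampling in federated learning. arXiv:2107.12211, 2021.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

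Herlock Rahimi and Dionysis Kalogerias. Convergence of agnostic federated averaging. arXiv:2507.10325, 2025.

Jianyu Wang, Qinghua Liu, Hao Liang, Gauri Joshi, and H. Vincent Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

Ziming Wang, Kun Huang, Karl Henrik Johansson, and Shi Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.

Guojun Zhang, Saber Malekmohammadi, Xi Chen, and Yaoliang Yu. Proportional fairness in federated learning. *Transactions on Machine Learning Research*, 2023.

## A Proofs and Additional Theoretical Details

### A.1 Notation, Scope, and Assumptions

**Notation and scope.** Norms are Euclidean, and the datasets and $\mathbf w^0$ are fixed. The history $\mathcal H_t$ contains everything before the selection of $\mathcal S_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$. Our symbols $C,\nu,L,\Delta,V,\mathcal B^2$ abbreviate FoRA's $C_H,\nu_H,L_{\widetilde F},\Delta_{\widetilde F},V_{\mathrm{rr}},\mathcal B^2_{\mathrm{traj}}(\lambda)$.

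The five conditions below are the hypotheses of FoRA's Theorem 31, numbered there as Assumptions 1, 2, 3(a), 4, and 6. They hold almost surely in every round, with finite constants.

**Assumption 1 (Protocol).** *The iterates follow Eq. 1, and the conditional law of $\mathcal S_t$ given $\mathcal H_t$ is the fixed law used in Eq. 2.*

**Assumption 2 (Smoothness and lower bound).** *The gradient $\nabla\widetilde F$ is $L$-Lipschitz, with $L>0$, on a convex region containing the global iterates. The gap $\Delta$ is finite.*

**Assumption 3 (Heterogeneity).** $\sum_i\widetilde p_i\|\nabla F_i(\mathbf w^t)-\nabla\widetilde F(\mathbf w^t)\|^2\le\zeta^2$.

**Assumption 4 (Sampling noise).** *The aggregate $\boldsymbol\xi^t=\sum_{i\in\mathcal S_t}\omega_i(\mathcal S_t)\boldsymbol\xi_i^t$ satisfies $\mathbb E_t\boldsymbol\xi^t=\mathbf 0$ and $\mathbb E_t\|\boldsymbol\xi^t\|^2\le V$.*

**Assumption 5 (Trajectory residual).** *There are deterministic constants $\Gamma_i$ such that $\|\mathbf r_i^t\|\le\Gamma_i$ for every selected client. We set $\mathcal B^2=\mathbb E_{\mathcal S}\sum_i\omega_i(\mathcal S)\Gamma_i^2$.*

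### A.2 Federated Convergence

**Theorem 1 (Stationarity of the federated protocol).** *Under Assumptions 1–5, Eq. 6 holds for every $T\ge1$ whenever*

$$
0<\eta\le\frac{C}{2L(C^2+4\nu^2)}. \tag{7}
$$

*Proof.* Fix a round and drop the index $t$ from the errors. Put $\mathbf g=\nabla\widetilde F(\mathbf w^t)$, $\mathbf h_i=\nabla F_i(\mathbf w^t)-\mathbf g$, $A=A_{\mathcal S_t}$, and $\omega_i=\omega_i(\mathcal S_t)$. Write $\mathbb M[X_i]=\mathbb E_t\sum_{i\in\mathcal S_t}\omega_iX_i$.

If the $X_i$ are determined by $\mathcal H_t$, then $\mathbb M[H_iX_i]=C\sum_i\widetilde p_iX_i$ by Assumption 1 and Eq. 2. Taking $X_i=\mathbf h_i$ and $X_i=H_i\|\mathbf h_i\|^2$, and using Assumptions 3 and 5, we have

$$
\mathbb M[H_i\mathbf h_i]=\mathbf 0,\qquad \mathbb M\big[H_i^2\|\mathbf h_i\|^2\big]\le CH_{\max}\zeta^2,\qquad \mathbb M\big[\|\mathbf r_i\|^2\big]\le\mathcal B^2. \tag{8}
$$

*Split the update.* By Eq. 3 and $\nabla\widehat R_{i,k}^t(\mathbf w^t)=\mathbf 0$, the gradients used by client $i$ sum to $H_i(\mathbf g+\mathbf h_i)+\boldsymbol\xi_i+\mathbf r_i$. Since $\sum_i\omega_i=1$, we get $\mathbf w^{t+1}=\mathbf w^t-\eta\mathbf d$ with

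$$
\mathbf d=\sum_{i\in\mathcal S_t}\omega_i\Big[\big(\tfrac C2\mathbf g+\mathbf r_i\big)+\big(A-\tfrac C2\big)\mathbf g+H_i\mathbf h_i+\boldsymbol\xi\Big]. \tag{9}
$$

Thus $\mathbb E_t\mathbf d=C\mathbf g+\mathbb M[\mathbf r_i]$, by Eq. 8 and Assumption 4. Jensen's inequality for $\|\cdot\|^2$, with weights $\omega_i/4$, gives

$$
\|\mathbf d\|^2\le\sum_{i\in\mathcal S_t}\omega_i\Big[\|C\mathbf g+2\mathbf r_i\|^2+(2A-C)^2\|\mathbf g\|^2+4H_i^2\|\mathbf h_i\|^2+4\|\boldsymbol\xi\|^2\Big]. \tag{10}
$$

*Cancel the cross term.* Integrating the Lipschitz gradient along the segment between the two iterates gives $\widetilde F(\mathbf w^{t+1})\le\widetilde F(\mathbf w^t)-\eta\langle\mathbf g,\mathbf d\rangle+\tfrac{L\eta^2}2\|\mathbf d\|^2$. Apply $\mathbb E_t$, and use Eqs. 8 and 10, Assumption 4, and $\mathbb E_t(2A-C)^2=C^2+4\nu^2$:

$$
\begin{aligned}
\frac{\mathbb E_t\widetilde F(\mathbf w^{t+1})-\widetilde F(\mathbf w^t)}{\eta}\le{}&-C\|\mathbf g\|^2+\mathbb M\Big[\tfrac{L\eta}2\|C\mathbf g+2\mathbf r_i\|^2-\langle\mathbf g,\mathbf r_i\rangle\Big]\\
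&+\tfrac{L\eta}2(C^2+4\nu^2)\|\mathbf g\|^2+2L\eta\,(CH_{\max}\zeta^2+V).
\end{aligned}\tag{11}
$$

Eq. 7 says that $\tfrac{L\eta}2(C^2+4\nu^2)\le\tfrac C4$, and in particular $\tfrac{L\eta}2\le\tfrac1{4C}$. The expression inside $\mathbb M$ is therefore at most

$$
\tfrac1{4C}\|C\mathbf g+2\mathbf r_i\|^2-\langle\mathbf g,\mathbf r_i\rangle=\tfrac C4\|\mathbf g\|^2+\tfrac1C\|\mathbf r_i\|^2 .
$$

Consequently,

$$
\frac{\mathbb E_t\widetilde F(\mathbf w^{t+1})-\widetilde F(\mathbf w^t)}{\eta}\le-\frac C2\|\mathbf g\|^2+\frac{\mathcal B^2}{C}+2L\eta\,(CH_{\max}\zeta^2+V). \tag{12}
$$

*Sum over rounds.* Since $\widetilde F$ is bounded below, Eq. 12 shows by induction that $\widetilde F(\mathbf w^t)$ and $\|\nabla\widetilde F(\mathbf w^t)\|^2$ are integrable. Take expectations and sum over $0\le t<T$. The left side telescopes to at least $-\Delta/\eta$. Rearranging and multiplying by $2/(CT)$ gives Eq. 6. □

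**Derivation of Eq. 4.** Every step size allowed in Eq. 4 satisfies Eq. 7, and no coefficient in Eq. 6 exceeds its counterpart in Eq. 4. This proves Theorem 31 of FoRA. Moreover, $C\ge1$ because every $H_i\ge1$. The right side of Eq. 6 is therefore at most

$$
\max\{2,4L\}\Big(\frac{\Delta}{\eta T}+\mathcal B^2+\eta H_{\max}\zeta^2+\eta V\Big),
$$

which is the form given in Eq. 15 of that paper.

## B Reduction to Biased SGD

This appendix supports the comparison in Table 1. Theorem 1 does not depend on it.

**The cited lemma.** Lemma 2 of Ajalloeian & Stich (2020), with no relative bias, reads as follows. Let $f$ be $L$-smooth and let $\mathbf x^+=\mathbf x-\gamma(\nabla f(\mathbf x)+\mathbf b+\mathbf n)$. Given $\mathbf x$, suppose that $\mathbf b$ is deterministic with $\|\mathbf b\|^2\le\beta^2$, that $\mathbb E\mathbf n=\mathbf 0$, and that $\mathbb E\|\mathbf n\|^2\le M\|\nabla f(\mathbf x)+\mathbf b\|^2+\sigma^2$. Then, for $0<\gamma\le1/[(M+1)L]$,

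$$
\mathbb Ef(\mathbf x^+)-f(\mathbf x)\le-\tfrac\gamma2\|\nabla f(\mathbf x)\|^2+\tfrac\gamma2\beta^2+\tfrac{\gamma^2L}2\sigma^2 .
$$

The lemma follows from smoothness along the step, a bias–variance decomposition, and polarization. It therefore applies conditionally on $\mathcal H_t$.

**Verifying its hypotheses.** Take $\gamma=\eta C$ and

$$
\mathbf b=\frac{\mathbb M[\mathbf r_i]}C,\qquad
\mathbf n=\frac1C\sum_{i\in\mathcal S_t}\omega_i\big[(A-C)\mathbf g+H_i\mathbf h_i+\boldsymbol\xi+(\mathbf r_i-C\mathbf b)\big].
$$

A second bias–variance decomposition gives $\mathbb M[\|\mathbf r_i-C\mathbf b\|^2]+C^2\|\mathbf b\|^2\le\mathcal B^2$, so we may take $\beta^2=\mathcal B^2/C^2$. Jensen's inequality gives

$$
C^2\,\mathbb E_t\|\mathbf n\|^2\le4\big(\nu^2\|\mathbf g\|^2+CH_{\max}\zeta^2+V+\mathcal B^2\big).
$$

The further estimate $\|\mathbf g\|^2\le2\|\mathbf g+\mathbf b\|^2+2\|\mathbf b\|^2$ puts this in the required form, with

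$$
M=\frac{8\nu^2}{C^2},\qquad \sigma^2=\frac{4(C^2+2\nu^2)\mathcal B^2}{C^4}+\frac{4(CH_{\max}\zeta^2+V)}{C^2}.
$$

For $\eta\le C/[L(C^2+8\nu^2)]$, telescoping yields Eq. 6 with the factor 2 on $\mathcal B^2/C^2$ replaced by $1+4L\eta(C^2+2\nu^2)/C$. On the step-size range of Eq. 4 this factor is at most $5/3$, so Eq. 4 follows.
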